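# Defending an Asset Whose Route Only the Defender Knows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic asset-defense differential game in which both players see where the asset is, but only the defender knows where it is going. The defender, who always sees the attacker, can use the route to position itself early. The attacker can then read the route from the defender's motion. We find a saddle point in two settings. The first has general linear dynamics, a Gauss–Markov route, noise in the defender's control channel, and continuous observation. Its value is given by a concave covariance program. The second has simple motion, terminal costs, no process noise, an arbitrary square-integrable destination, and finitely many announced observation instances. Its value and strategies are obtained in closed form. For this setting we also determine the optimal observation instances as their price tends to zero, provided news about the destination arrives at a continuous positive rate. A case study with simple motion, terminal costs and a Brownian route shows that a little noise strictly benefits a continuously observed defender.

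## I. Introduction

An escort usually knows the route of the convoy it protects, while an attacker sees only the convoy's present position. This knowledge is difficult to use, because an escort that turns early announces the convoy's turn.

Linear-quadratic models of asset defense go back to Li and Cruz [2]. Huang, Chen and Zhu [1] let each player buy observations of its opponent. They conclude that the asset's trajectory does not affect the observation choices, and they attribute this to the trajectory being known to both players. Related work on intermittent sensing [3]–[5] also has no private knowledge of the future. We ask what happens when only the defender is told the route.

Games with one informed player have a long history. Hexner [6] solved a linear-quadratic game with a private fixed target. Ghimire, Xu and Ren [7] compute the informed player's strategy for finitely many types, and Milzman and Maity [8] study when to reveal private dynamics. In [6]–[8] the informed player is observed perfectly, and only its own actions disclose the secret. Cardaliaguet and Rainer [9] represent the values of continuous-time games by optimizing over belief martingales, and Gensbittel [10] adds an exogenous public signal. De Angelis, Hobson and Palczewski [11] study a stopping game in which one player foresees a future position. The idea of hiding informed actions in noise is Kyle's [12], and an insider who anticipates public news appears in [13].

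Our problem differs from these in three respects. The secret is a whole path that becomes public as it unfolds. The informed player is seen through noise or at selected times. The players' physical states are coupled through the cost. We borrow covariance relaxation from Gaussian signaling games [14], and the link between entropy and drift from Föllmer [15] and from anticipative control [16].

We make three contributions, each assuming that the full-information Riccati equation has a solution.

1. Theorem 1 solves the continuously observed game with general linear dynamics, a Gauss–Markov route and noise in the defender's control channel. Nonlinear and randomized deviations are allowed.
2. Theorem 2 solves the noise-free simple-motion game with terminal costs for every announced finite observation schedule. Theorem 3 shows that the best schedule depends on the statistics of the route. If the attacker is more maneuverable and the horizon is long enough, it almost stops observing before an explicit time.
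3. For simple motion with terminal costs and a Brownian route, Proposition 1 shows that the defender gains an amount linear in the amplitude of its own small noise. With a public route, the same noise hurts it.

We do not solve the game that has both process noise and finitely many observations.

Sec. II formulates the game, Sec. III gives the theoretical results, and Sec. IV presents case studies. Longer proofs are in the Appendix.

### A. Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $U^+$ the pseudoinverse, and $\mathrm{KL}$ relative entropy. Integrals without limits run over $(0,T]$. Filtrations are completed and right-continuous.

## II. Defending an Asset with a Secret Route

The states of the attacker and the defender lie in $\mathbb R^n$ and follow

$$dx_a=(A_ax_a+\tilde B_au_a)dt,\qquad dx_d=A_dx_d\,dt+\tilde B_d(u_d\,dt+\sigma\,dw_d)$$

from known initial states. The route $x_s(\cdot)$ of the asset is random, with a known law. As in [1], the attacker minimizes and the defender maximizes

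$$\begin{aligned}J=\mathbb E\Big[&\int\big(|u_a|^2-|u_d|^2+\omega_a^I|x_a-x_s|^2-\omega_d^I|x_d-x_a|^2\big)dt\\&+\omega_a|x_a(T)-x_s(T)|^2-\omega_d|x_d(T)-x_a(T)|^2\Big].\end{aligned}$$

The defender knows the entire route at time zero and sees both players' states continuously. The attacker observes the defender on an announced deterministic set $\mathcal T$. Its information is

$$\mathcal I_a(t)=\sigma\{\xi;\ x_s(r),\ r\le t;\ x_d(r),\ r\in\mathcal T\cap[0,t]\},$$

where $\xi$ is a random seed independent of the route. The attacker computes its own state from its past controls.

A *play* consists of a filtered probability space and progressive controls of finite expected energy. The route and $\xi$ are measurable at time zero, $w_d$ is a Wiener process for the filtration, and $u_a$ is $\mathcal I_a$-progressive. A *strategy* is a causal rule based on a player's information. Two strategies form a *saddle point with value $V$* if:

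- they are used together in some play;
- $J\le V$ in every play that uses the attacker's strategy;
- $J\ge V$ in every play that uses the defender's strategy.

Write $z=(x_a,x_d)$ and $x=(z,x_s)$. Let $x'Qx$ and $x'Q_fx$ be the running and terminal state costs. Let $\hat A,\hat B_a,\hat B_d$ be the system matrices of $z$. Let $A=\mathrm{diag}(\hat A,A_s)$, $B_a$ and $B_d$ be those of $x$, with $A_s$ specified below. We assume throughout that

$$-\dot K=KA+A'K+Q+K(B_dB_d'-B_aB_a')K,\qquad K(T)=Q_f,\tag{1}$$

has a solution on $[0,T]$. Its $(z,z)$ and $(z,x_s)$ blocks are $K_{11}$ and $K_{12}$.

Three questions arise. How much is the route worth to the defender? What does an observation of the defender disclose? When should the attacker observe?

## III. Theoretical Results

### A. The Nash Control Strategies under Continuous Observation

In this subsection we assume the following.

**(G)** $\mathcal T=[0,T]$, $\sigma>0$, and $dx_s=A_sx_s\,dt+C_s(t)dw_s$ with $x_s(0)$ known. The process $w_s$ is Wiener in its own filtration, $C_s$ is continuous, and $C_s(t)$ and $\tilde B_d$ have full column rank.

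If neither player knew the future, the value would be

$$J_0=x(0)'K(0)x(0)+\int\mathrm{Tr}(KCC')dt,\qquad C=\mathrm{diag}(0,\sigma\tilde B_d,C_s).$$

Let $\Phi$ be the transition matrix of $\bar A=\hat A+(\hat B_d\hat B_d'-\hat B_a\hat B_a')K_{11}$. Choose a continuous factorization

$$\Phi(r,t)'K_{12}(r)C_s(r)=F(t)\Gamma(r)$$

with inner dimension $k$. The choice $F(t)=\Phi(0,t)'$ always gives one with $k=2n$. Define

$$F_a=\hat B_a'F,\qquad F_d=\hat B_d'F,\qquad D=F_a'F_a-F_d'F_d,$$

$$m(t)=\int_0^t\Gamma\,dw_s,\qquad\theta=m(T),\qquad e(t)=\theta-m(t),\qquad\Pi(t)=\int_t^T\Gamma\Gamma'dr.$$

**Lemma 1.** *Assume (G), and put $\alpha=-u_a-B_a'Kx$ and $v=u_d-B_d'Kx$. In every play,*

$$J=J_0+\mathbb E\int\big(|F_ae-\alpha|^2-|F_de-v|^2-\mathrm{Tr}(D\Pi)\big)dt.\tag{2}$$

*Proof.* For each route, solve $\dot s=-\bar A's-Q_{12}x_s$ with $s(T)=Q_{f,12}x_s(T)$. Itô's formula for $z'K_{11}z+2s'z$ shows that $J$ is a control-independent constant plus

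$$\mathbb E\int\big(|u_a+\hat B_a'(K_{11}z+s)|^2-|u_d-\hat B_d'(K_{11}z+s)|^2\big)dt.$$

By (1), $-\dot K_{12}=\bar A'K_{12}+K_{12}A_s+Q_{12}$. Hence

$$s(t)-K_{12}(t)x_s(t)=\int_t^T\Phi(r,t)'K_{12}C_s\,dw_s=F(t)e(t).$$

This gives (2) up to a constant. When $\alpha=v=0$, the controls do not anticipate the route and $J=J_0$. This fixes the constant. ∎

The attacker can reconstruct $w_s$ and

$$y(t)=\int_0^tv\,dr+\sigma w_d(t).$$

The defender would like $v=F_de$, but then $y$ reveals $e$. The following program measures the best compromise.

Call $(U,L,M)$ *feasible* if $U\succeq0$ is an absolutely continuous $k\times k$ function with $U(T)=0$, the functions $L$ and $M$ are square integrable, and almost everywhere

$$\mathrm{range}\,M\subset\mathrm{range}\,U,\qquad\dot U\succeq LL'+(\Gamma-M)(\Gamma-M)'-\Gamma\Gamma'.\tag{3}$$

Let $W$ be the supremum over this convex set of the concave functional

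$$\mathcal W(U,L,M)=\int\mathrm{Tr}\big(-DU\big)+2\sigma\,\mathrm{Tr}(F_dL)-\sigma^2\,\mathrm{Tr}(M'U^+M)\ dt.\tag{4}$$

**Theorem 1.** *Under (G), the supremum $W$ is attained, and the game has a saddle point with value $J_0+W$. The strategies are*

$$u_d^*=B_d'Kx+v^*,\qquad u_a^*=-B_a'Kx-F_a\eta.$$

*The term $v^*(t)$ depends on the route and the past of $y$, and it makes $(y,w_s)$ Gaussian. The process $\eta$ is the attacker's equilibrium estimate of $e$. For some maximizer $(U,L,M)$, it satisfies*

$$d\eta=\sigma^{-1}L(dy-F_d\eta\,dt)-M\,dw_s-(\Gamma-M)M'U^+\eta\,dt,\qquad\eta(0)=0.\tag{5}$$

The proof is in Appendix A.

**Remark 1.** The number $W\ge0$ is what the defender gains by being told the route. The matrix $U$ is the covariance of what the attacker has learned ahead of time. The gain $L$ measures leakage through the defender's motion, and $M$ measures how the asset's own motion makes leaked information obsolete.

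### B. The Nash Control Strategies under Selected Observations

We now use the simple-motion model from the case study of [1].

**(S)** $A=0$, $\tilde B_a=b_a\mathrm{Id}$, $\tilde B_d=b_d\mathrm{Id}$, $\omega_a^I=\omega_d^I=0$, and $b_a,b_d,\omega_a,\omega_d>0$.

Put

$$X(t)=b_a^2(T-t),\qquad Y(t)=\frac1{\omega_d}+b_d^2(T-t),\qquad q=\frac{Y-X}{\omega_a}+XY.$$

Equation (1) is solvable exactly when $q>0$ on $[0,T]$. Suppressing the factor $\otimes\,\mathrm{Id}$ and indexing the rows by $a,d,s$, its solution is

$$K=\frac1q\begin{bmatrix}Y-1/\omega_a&1/\omega_a&-Y\\1/\omega_a&-X-1/\omega_a&X\\-Y&X&Y-X\end{bmatrix}.$$

Write $\kappa=K_{ss}$.

In this subsection $\sigma=0$ and $\mathcal T=\{t_1<\dots<t_N\}\subset(0,T)$, with $t_0=0$ and $t_{N+1}=T$. The route may have any law for which the destination $\theta=x_s(T)$ is square integrable. Let $\mathcal G_t$ be its filtration, with $\mathcal G_0$ trivial. Here $m$ denotes the public forecast of the destination, taken right-continuous with left limits:

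$$m(t)=\mathbb E[\theta\mid\mathcal G_t],\qquad\Sigma(t)=\mathbb E|m(t)-m(0)|^2.$$

For $t\in(t_{i-1},t_i]$, set $\tilde t=t_{i-1}$, $\delta(t)=b_d^2(t-\tilde t)$ and $\pi=1/\delta-K_{dd}>0$. Define $h(0)=\kappa(0)$ and

$$h(t)=\kappa+\frac{K_{ds}^2}{\pi}=\frac{Y(\tilde t)-X(t)}{(Y(\tilde t)-X(t))/\omega_a+X(t)Y(\tilde t)},\qquad H(t)=\max_{r\le t}h(r).\tag{6}$$

The function $h$ increases strictly on each $(t_{i-1},t_i]$ and drops to $\kappa(t_i)$ just after an observation. Also, $h<\omega_a=h(T)$ on $[0,T)$. Thus $H$ is Lipschitz and equals $h$ near $0$ and near $T$. Put

$$\rho(t)=\max\{r:H(r)=H(t)\},\qquad\mathcal B=\{t:\rho(t)>t\}.$$

The set $\mathcal B$ contains $\mathcal T$, and its components have the form $[t_i,\rho(t_i))$. We have $H=h$ outside $\mathcal B$ and at the left end of each component.

Finally, let $\chi=(H-\kappa)/K_{ds}$, with $\chi(T)=0$. This function is Lipschitz and positive on $(0,T)$. By (6),

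$$\pi\chi\ge K_{ds},\quad\text{with equality where }H=h.\tag{7}$$

Both strategies use one auxiliary system. Given a path $p$, the *working destination*, define $\hat x=(\hat x_a,\hat x_d,p)$ and $\lambda=K\hat x$ by

$$d\hat x_a=-b_a^2\lambda_a\,dt,\qquad d\hat x_d=b_d^2\lambda_d\,dt+\chi\,dp,\qquad\hat x(0)=\hat x_0:=(x_a(0),x_d(0),m(0)).\tag{8}$$

The integral against $dp$ is defined pathwise, by parts.

*The attacker's strategy* is $u_a=-b_a\lambda_a$, so that $\hat x_a=x_a$. It chooses $p$ as follows.

- Outside $\mathcal B$, it sets $p=m$.
- At an observation $t_i$, it makes $p$ jump by $(x_d(t_i)-\hat x_d(t_i-))/\chi(t_i)$. This gives $\hat x_d(t_i)=x_d(t_i)$.
- Elsewhere in $\mathcal B$, it holds $p$ constant.

*The defender's strategy* first solves (8) with $p^\circ(t)=m(\rho(t))$, obtaining $\hat x^\circ$ and $\lambda^\circ$. Let $z^\circ$ be the trajectory generated by

$$u_a^\circ(t)=-b_a\lambda_a^\circ(t),\qquad u_d^\circ(t)=b_d\lambda_d^\circ(t_i)\quad\text{for }t\in(t_{i-1},t_i].$$

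The defender plays $u_d=u_d^\circ+\hat B_d'K_{11}(z-z^\circ)$.

**Theorem 2.** *Assume (S) and $\sigma=0$. For every finite $\mathcal T$ and every route law as above, these strategies form a saddle point with value*

$$V(\mathcal T)=\hat x_0'K(0)\hat x_0+\int H\,d\Sigma.\tag{9}$$

*Proof.* Equations (1) and (8) give $d\lambda=K(0,\chi,1)'dp$. On each $(t_{i-1},t_i]$, therefore,

$$d(\hat x_d-\delta\lambda_d)=\delta(\pi\chi-K_{ds})\,dp.$$

By (7), if $p$ has moved on $(\tilde t,t]$ only at times where $H=h$, then

$$\hat x_d(t)-\hat x_d(\tilde t)=\delta(t)\lambda_d(t).\tag{10}$$

*The attacker's guarantee.* We prove that, for every defender control, the realized cost is at most

$$\hat x_0'K(0)\hat x_0+2\lambda_s(0)'(\theta-m(0))+H(0)|\theta-m(0)|^2+\int|\theta-m|^2dH.\tag{11}$$

Since $\mathbb E|\theta-m(t)|^2=\Sigma(T)-\Sigma(t)$, the expectation of (11) is (9).

For a fixed path $x_d$, the attacker's control depends continuously on $m$ in the uniform norm. It suffices to prove (11) when $m$, and hence $p$, is a step function with $m(T)=\theta$. Define

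$$\mathcal E(t)=\int_0^t|u_a|^2dr-\sum_{i:\,t_{i-1}<t}\frac{|\hat x_d(t_i\wedge t)-\hat x_d(t_{i-1})|^2}{b_d^2(t_i\wedge t-t_{i-1})}+\hat x'K\hat x+2\lambda_s'(\theta-p)+H|\theta-p|^2.$$

Identity (10) holds at all non-observation times, and in the left limit at observations. Between jumps of $p$, the vector $\lambda$ is constant. The first three terms of $\mathcal E$ then have derivatives $b_a^2|\lambda_a|^2$, $-b_d^2|\lambda_d|^2$ and $b_d^2|\lambda_d|^2-b_a^2|\lambda_a|^2$. Since $H$ is constant on each component of $\mathcal B$, we get $\dot{\mathcal E}=\dot H|\theta-m|^2$.

Suppose $p$ jumps by $\ell$, and let $\epsilon$ be $\theta-p$ after the jump. Then $\hat x_d$ jumps by $\chi\ell$. By (10), the terms containing $\lambda$ cancel, so $\mathcal E$ changes by

$$-\pi\chi^2|\ell|^2+2K_{ds}\chi\,\ell'(\ell+\epsilon)-(H-\kappa)(|\ell|^2+2\ell'\epsilon)=-\chi(\pi\chi-K_{ds})|\ell|^2\le0.$$

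Thus $\mathcal E(T)$ is at most (11).

By Cauchy–Schwarz,

$$\int|u_d|^2dt\ge\sum_i\frac{|x_d(t_i)-x_d(t_{i-1})|^2}{\delta(t_i)},$$

and $x_d=\hat x_d$ at $t_0,\dots,t_N$. The remaining position $\zeta=x_d(T)$ enters the resulting cost bound through the concave function

$$-|\zeta-x_d(t_N)|^2/\delta(T)-\omega_d|\zeta-x_a(T)|^2.$$

Since $\lambda_d(T)=\omega_d(x_a(T)-\hat x_d(T))$, identity (10) says that $\hat x_d(T)$ maximizes this function. As $p(T)=\theta$, the realized cost is at most $\mathcal E(T)$.

*The defender's guarantee.* The process $p^\circ$ is a square-integrable martingale for $\mathcal H_t=\mathcal G_{\rho(t)}\vee\sigma(\xi)$, and so is $\lambda^\circ$. It moves only where $H=h$. Hence (10) holds throughout, and $x_d^\circ(t_i)=\hat x_d^\circ(t_i)$ for $i\le N+1$. In particular, the attacker's rule reproduces $p^\circ$ along $z^\circ$. Thus $(u_a^\circ,u_d^\circ)$ is a play of the two strategies.

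Let $\Sigma^\circ=\Sigma\circ\rho$. Where $p^\circ$ moves, $K_{dd}\chi+K_{ds}=\chi/\delta$. Orthogonality of martingale increments and Itô's formula give

$$\mathbb E\int|u_d^\circ|^2dt=\mathbb E\int b_d^2|\lambda_d^\circ|^2dt+\int\frac{\chi^2}{\delta}\,d\Sigma^\circ,$$

$$\mathbb E\big[\hat x^{\circ\prime}K\hat x^\circ\big]_0^T=\mathbb E\int\big(b_d^2|\lambda_d^\circ|^2-b_a^2|\lambda_a^\circ|^2\big)dt+\int(K_{dd}\chi^2+2K_{ds}\chi+\kappa)\,d\Sigma^\circ.$$

By (7), this play costs $\hat x_0'K(0)\hat x_0+\int H\,d\Sigma^\circ$. The functions $\Sigma^\circ$ and $\Sigma$ agree at $0$, at $T$, and $dH$-almost everywhere. Integration by parts shows that the cost is $V(\mathcal T)$.

Now take any play of the defender's strategy, and let bars denote differences from the play above. Then $\bar u_d=\hat B_d'K_{11}\bar z$, so $\bar z$ is a causal function of $\bar u_a$. The attacker observes $\hat x_d^\circ(t_i)+\bar x_d(t_i)$. Induction on $i$ shows that $\bar u_a$ and $\bar u_d$ are $\mathcal H$-adapted. Expanding the cost and completing the square in its quadratic part yields

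$$\begin{aligned}J=V(\mathcal T)&+2\,\mathbb E\int\Big[b_a(\lambda_a^\circ(T)-\lambda_a^\circ(t))'\bar u_a+(b_d\lambda_d^\circ(T)-u_d^\circ(t))'\bar u_d\Big]dt\\&+\mathbb E\int|\bar u_a+\hat B_a'K_{11}\bar z|^2dt.\end{aligned}$$

The middle term vanishes by the martingale property. Hence $J\ge V(\mathcal T)$. ∎

**Remark 2.** The observation that opens a component of $\mathcal B$ discloses exactly one vector, the future forecast $m(\rho(t_i))$. If the route is a martingale, this is the *waypoint* $x_s(\rho(t_i))$. The attacker then ignores the asset until it reaches that waypoint. Later observations in the same component disclose nothing in equilibrium. The dates $\rho(t_i)$ do not depend on the law of the route.

**Remark 3.** In this noise-free game, observations would be worthless if the future were known to both players or to neither. Against the attacker's equilibrium path, the defender's problem is concave, and its own equilibrium path satisfies the first-order condition. The whole demand for observations therefore comes from the secret.

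### C. The Observation Choices

At a price $c>0$ per observation, the attacker announces a schedule that minimizes

$$\tilde J(\mathcal T)=\int H\,d\Sigma+cN.$$

Put $f_a=b_aY/q$ and $f_d=b_dX/q$. By (1), $\dot\kappa=f_a^2-f_d^2$. This is positive exactly when $\omega_db_d(b_a-b_d)(T-t)<1$.

If $\omega_db_d(b_a-b_d)T\le1$, set $t^*=0$. Otherwise $\kappa$ first decreases and then increases to $\omega_a>\kappa(0)$. Let $t^*>0$ be the time at which it returns to $\kappa(0)$. Since $\kappa$ is an increasing function of $1/X-1/Y$, we obtain

$$t^*=T-\frac{1+\omega_db_d^2T}{\omega_db_d^2\,[\,\omega_d(b_a^2-b_d^2)T-1\,]}.\tag{12}$$

In both cases, $\bar\kappa(t):=\max_{r\le t}\kappa(r)=\kappa(t\vee t^*)$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\Sigma$ has a continuous positive derivative on $[0,T]$. Put*

$$\phi=\dot\Sigma\,f_d^2\,\big(1+f_d^2/f_a^2\big).$$

*An optimal schedule $\mathcal T_c$ exists for every $c>0$. As $c\downarrow0$:*

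1. *$\tilde J(\mathcal T_c)=\int\bar\kappa\,d\Sigma+\sqrt{2c}\int_{t^*}^T\sqrt\phi\,dt+o(\sqrt c)$.*
2. *For every interval $I\subset[t^*,T]$, $\ \sqrt c\;\#(\mathcal T_c\cap I)\to\int_I\sqrt{\phi/2}\,dt$.*
3. *$\#(\mathcal T_c\cap(0,t^*])=O(\log(1/c))$.*

The proof is in Appendix B.

**Remark 4.** The attacker sees the asset for free. Nevertheless, after $t^*$ it observes the defender at a rate proportional to $\dot\Sigma^{1/2}$, the volatility of the forecast of the asset's destination. The independence between the asset and the observation choices in [1] thus fails for a secret route.

## IV. Case Studies

We first ask whether the defender benefits from its own noise. Under (S), if the future is known to both players or to neither, noise adds $n\sigma^2b_d^2\int K_{dd}\,dt<0$ to the continuously observed value. A secret route reverses the sign for small $\sigma$.

**Proposition 1.** *Assume (G) and (S), with $dx_s=g(t)\,dw_s$ for a positive scalar function $g\in C^1[0,T]$. As $\sigma\downarrow0$, the value is*

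$$x(0)'K(0)x(0)+n\int g^2\bar\kappa\,dt+2n\sigma\int_{t^*}^Tg\Big(f_a-\sqrt{f_a^2-f_d^2}\Big)dt+o(\sigma).\tag{13}$$

*The coefficient of $\sigma$ is strictly positive.*

The proof is in Appendix C. Noise conceals the defender's use of the route, and this benefit is of order $\sigma$, whereas its physical cost is of order $\sigma^2$. The constant term in (13) is also the limit of (9) as the observations become dense. The two solutions, obtained by different methods, therefore agree in their common limit.

Next take $b_a=2$, $b_d=1$, $\omega_a=\omega_d=1$, $T=3$, $\sigma=0$ and a Brownian route. Then $q=1+(T-t)+4(T-t)^2>0$.

With one observation at time $1$, formula (6) gives $h(1)=h(9/5)=-1/7$, so $\rho(1)=9/5$. The defender's position at time $1$ tells the attacker exactly where the asset will be at time $9/5$.

Formula (12) gives $t^*=5/2$. When observations are cheap, the attacker makes on the order of $c^{-1/2}$ of them in the last sixth of the game, and only $O(\log(1/c))$ before that.

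## V. Conclusions

We have determined the value of a secret route in two asset-defense games. Under continuous noisy observation and a Gauss–Markov route, it is the optimum of a concave program. For noise-free simple motion with terminal costs and announced observations, it is the integral of an explicit running maximum. In the simple-motion model, secrecy makes the observation schedule depend on the asset and makes small noise useful to the defender. Combining noise with selected observations, and allowing unannounced observations, remain open.

## Appendix

### A. Proof of Theorem 1

We use three known facts. The first two are also applied conditionally on a time-zero random variable.

- **(F1)** A Wiener process plus a progressive drift $u$ has entropy at most $\frac12\mathbb E\int|u|^2dt$ relative to Wiener measure [15], [17].
- **(F2)** A process with finite entropy relative to Wiener measure is, in its own filtration, a Wiener process plus a drift for which equality holds in (F1) [15], [17].
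- **(F3)** In (F2), every square-integrable martingale of that filtration is a constant plus a stochastic integral against that Wiener process [18].

A *scheme* is a filtered space carrying $w_s$, measurable at time zero, a Wiener process $w_d$, and a progressive $v$ of finite expected energy. Let $\mathcal Y_t$ be the filtration of $(y,w_s)$, and let $\hat\theta(t)=\mathbb E[\theta\mid\mathcal Y_t]$. The *score* of the scheme is

$$S=\mathbb E\int\big(|F_a(\theta-\hat\theta)|^2-|F_de-v|^2-\mathrm{Tr}(D\Pi)\big)dt.$$

**Step 1: every score is at most $W$.** Put $\hat v=\mathbb E[v\mid\mathcal Y_t]$ and $\tilde v=v-\hat v$. Apply (F1) to $y/\sigma$ given $w_s$, and then (F2) to the pair $(y/\sigma,w_s)$. This gives a $\mathcal Y$-Wiener process $(I_1,I_2)$ and a $\mathcal Y$-adapted drift $\beta$ with

$$dy=\hat v\,dt+\sigma\,dI_1,\qquad dw_s=\beta\,dt+dI_2,\qquad\mathbb E\int(|\hat v|^2+\sigma^2|\beta|^2)dt\le\mathbb E\int|v|^2dt.$$

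Consequently,

$$\mathbb E\int|\tilde v|^2dt\ge\sigma^2\,\mathbb E\int|\beta|^2dt.\tag{14}$$

Since $w_s$ is Wiener in its own filtration, $\beta(t)$ has conditional mean zero given the past of $w_s$. The same holds for $\eta=\hat\theta-m$.

By (F3), $d\hat\theta=Z_1dI_1+Z_2dI_2$. Define

$$U=\mathbb E\eta\eta',\qquad L=\mathbb EZ_1,\qquad M=\Gamma-\mathbb EZ_2.$$

Then $U(T)=0$. Orthogonality of $\eta$ and $m$ gives $\dot U=\mathbb E[Z_1Z_1'+Z_2Z_2']-\Gamma\Gamma'$, so Jensen's inequality gives the matrix inequality in (3).

Next we use $\mathbb E[\theta w_d(t)']=0$ and $\mathbb E[\theta w_s(t)']=\int_0^t\Gamma\,dr$. Taking covariances with $\theta$ in $\sigma I_1=\int\tilde v\,dr+\sigma w_d$ and in $w_s=\int\beta\,dr+I_2$ gives

$$\mathbb E[\theta\tilde v']=\sigma L,\qquad\mathbb E[\eta\beta']=\mathbb E[\theta\beta']=M.$$

In particular, $\mathrm{range}\,M\subset\mathrm{range}\,U$. Orthogonal projection now yields

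$$\mathbb E|\beta|^2=\mathrm{Tr}(M'U^+M)+\mathbb E|\beta-M'U^+\eta|^2,$$

$$\mathbb E|F_de-v|^2=\mathrm{Tr}\big(F_d'F_d(\Pi-U)\big)-2\sigma\,\mathrm{Tr}(F_dL)+\mathbb E|\tilde v|^2+\mathbb E|\hat v-F_d\eta|^2.$$

Since $\mathrm{Cov}(\theta-\hat\theta)=\Pi-U$, these identities and (14) give

$$S\le\mathcal W(U,L,M)-\mathbb E\int\big(|\hat v-F_d\eta|^2+\sigma^2|\beta-M'U^+\eta|^2\big)dt.\tag{15}$$

**Step 2: Gaussian schemes approach $W$.** Take a feasible triple with finite $\mathcal W$. Let $RR'$ be the slack in (3), and put $U_\varepsilon=U+\varepsilon\,\mathrm{Id}$. Take independent Wiener processes $I_1,I_2,I_3$ and an independent $\eta(0)\sim\mathcal N(0,U_\varepsilon(0))$, with joint filtration $\mathcal H$. Define

$$\beta=M'U_\varepsilon^{-1}\eta,\qquad d\eta=-\Gamma\beta\,dt+L\,dI_1-M\,dI_2+R\,dI_3,$$

$$dw_s=\beta\,dt+dI_2,\qquad dy=F_d\eta\,dt+\sigma\,dI_1.$$

The function $U_\varepsilon$ solves the covariance equation of $\eta$. Thus $\mathrm{Cov}\,\eta=U_\varepsilon$ and $\mathbb E\eta\beta'=M$.

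For fixed $r$, the function $\Xi(t)=\mathbb E[\eta(t)w_s(t\wedge r)']$ solves $\dot\Xi=-\Gamma M'U_\varepsilon^{-1}\Xi$ from zero, so it vanishes. By Gaussianity, $\beta(t)$ is independent of the past of $w_s$. Lévy's characterization shows that $w_s$ is Wiener in its own filtration, as required.

The process $\zeta=m+\eta$ is an $\mathcal H$-martingale, with

$$d\zeta=L\,dI_1+(\Gamma-M)\,dI_2+R\,dI_3.$$

Moreover, $\mathrm{Cov}(\zeta(T)-\zeta(t))=\Pi-U$ and $\mathbb E|\zeta(T)-\theta|^2=k\varepsilon$. Since $\mathcal Y_t\subset\mathcal H_t$,

$$\mathbb E|F_a(\theta-\hat\theta)|^2\ge\mathrm{Tr}\big(F_a'F_a(\Pi-U)\big)-O(\sqrt\varepsilon).\tag{16}$$

It remains to generate $y$ from the route. The variables $(\eta(0),I_1,I_3,w_s)$ also generate $\mathcal H$. By (F1), their entropy relative to the product of their four marginals is at most $\frac12\mathbb E\int|\beta|^2dt$. By the chain rule, the same bound holds for the conditional entropy of $(I_1,I_3)$ given $(\eta(0),w_s)$.

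By (F2), in the filtration $\mathcal H_t\vee\sigma(w_s)$ we can therefore write $I_1=w_d+\int\gamma\,dr$, where $w_d$ is Wiener and

$$\mathbb E\int|\gamma|^2dt\le\mathbb E\int|\beta|^2dt\le\int\mathrm{Tr}(M'U^+M)\,dt.$$

This is a scheme with $v=F_d\eta+\sigma\gamma$. Because $I_1$ is $\mathcal H$-Wiener, $\mathbb E[\gamma\mid\mathcal H_t]=0$. Hence

$$\mathbb E\int\gamma'F_d(\theta-\zeta)\,dt=\mathbb E\Big[\theta'\!\int F_d'\,dI_1\Big]=\int\mathrm{Tr}(F_dL)\,dt+O(\sqrt\varepsilon).$$

Expanding $F_de-v=F_d(\theta-\zeta)-\sigma\gamma$ and using (16) gives $S\ge\mathcal W(U,L,M)-O(\sqrt\varepsilon)$.

**Step 3: an optimal law exists.** Let $P^1$ be the law of $(y,w_s)$ when $v=F_de$. Let $\mathcal P$ be the convex set of laws $P$ with Wiener $w_s$-marginal and $\mathrm{KL}(P\|P^1)<\infty$. For $\mathcal Y$-progressive $\alpha$, define

$$\Psi(\alpha,P)=\mathbb E_P\int\big(|F_ae-\alpha|^2-\mathrm{Tr}(D\Pi)\big)dt-2\sigma^2\,\mathrm{KL}(P\|P^1),\qquad\Psi(P)=\min_\alpha\Psi(\alpha,P).$$

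By (F1), a scheme with law $P$ satisfies

$$\mathbb E\int|F_de-v|^2dt\ge2\sigma^2\,\mathrm{KL}(P\|P^1).\tag{17}$$

By (F2), each $P\in\mathcal P$ is realized with equality by a drift $v_P$ that depends on $w_s$ and the past of $y$. Steps 1 and 2 show that $\sup_{\mathcal P}\Psi=W$, and that some maximizing sequence consists of centered Gaussian laws.

The minimal estimation error is at most $\mathbb E\int|F_ae|^2dt$. The entropies along this sequence are therefore bounded, so a subsequence converges weakly to a centered Gaussian law $P^*$.

Entropy is lower semicontinuous. The minimal estimation error is upper semicontinuous, because it is an infimum over simple adapted $\alpha$ with bounded continuous coefficients. For each such $\alpha$, the error is continuous in $P$: the $w_s$-marginal is fixed, so $e$ can be approximated in $L^2$ by bounded continuous functionals, uniformly in $P$. Thus $P^*\in\mathcal P$ and $\Psi(P^*)=W$.

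Set $v^*=v_{P^*}$ and apply Step 1. Its triple maximizes (4), and (15) forces $\hat v=F_d\eta$ and $\beta=M'U^+\eta$. The martingale $(\hat\theta,I_1,I_2)$ is Gaussian, so its brackets are deterministic. Hence $Z_1=L$ and $Z_2=\Gamma-M$, which gives (5).

Two Gaussian measures are equivalent or singular by the Feldman–Hájek theorem [19], so $P^*\sim P^1$. Every $P\in\mathcal P$ is therefore absolutely continuous with respect to $P^*$. The functional $\alpha^*=F_a\eta$ is thus defined in every play.

**Step 4: the attacker's guarantee.** Fix $P\in\mathcal P$. Let $\alpha_\varepsilon$ minimize $\Psi(\cdot,(1-\varepsilon)P^*+\varepsilon P)$. Convexity of entropy gives

$$W\ge(1-\varepsilon)\Big(W+\mathbb E_{P^*}\!\int|\alpha_\varepsilon-\alpha^*|^2dt\Big)+\varepsilon\,\Psi(\alpha_\varepsilon,P).$$

It follows that $\Psi(\alpha_\varepsilon,P)\le W$. Since $\Psi(\cdot,P)$ is bounded below, it also follows that $\alpha_\varepsilon\to\alpha^*$ in $L^2(P^*\otimes dt)$. A subsequence converges $P\otimes dt$-almost everywhere, and Fatou's lemma gives $\Psi(\alpha^*,P)\le W$. By (2) and (17), $J\le J_0+W$ whenever the attacker uses $\alpha^*$.

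**Step 5: the defender's guarantee.** Suppose the defender uses $v^*$. Finite-energy solutions of $dy=v^*dt+\sigma\,dw_d$ are unique in law by Girsanov's theorem [20, Ch. 7]. Thus $(y,w_s)$ has law $P^*$.

Observing $x_d$ amounts to observing $\bar y=y+\int G\,dr$, where $G=B_d'Kx$ is $\mathcal I_a$-adapted. Given $(\xi,w_s)$, the Girsanov density of $\bar y$ on $[0,t]$ factors as

$$\exp\Big(\frac1{\sigma^2}\int_0^t\big(G'd\bar y-\tfrac12|G|^2dr\big)\Big)\,\exp\Big(\frac1{\sigma^2}\int_0^t\big(v^{*\prime}dy-\tfrac12|v^*|^2dr\big)\Big).$$

Only the second factor involves the future of $w_s$, and it is the likelihood under $P^*$. Bayes' rule gives $\mathbb E[e(t)\mid\mathcal I_a(t)]=\eta(t)$. By (2), $J\ge J_0+W$.

Finally, solve the linear state equations with $(\alpha^*,v^*)$ on the optimal scheme. Then $G$ is an affine causal functional of $(y,w_s)$ with a square-integrable Volterra kernel. The map $(y,w_s)\mapsto(\bar y,w_s)$ therefore has a causal inverse, and $u_a^*$ is $\mathcal I_a$-adapted. This is a play of both strategies. ∎

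### B. Proof of Theorem 3

Since $H\ge\bar\kappa$, comparison with the empty schedule bounds $N$. For fixed $N$, the integral $\int H\,d\Sigma$ is continuous on the closed simplex of observation times. Repeated points and endpoints can be deleted without changing $H$. Hence an optimal schedule exists.

By (6), for some constant $C_0>0$,

$$C_0f_d^2\,(t-\tilde t)\le h-\kappa=\frac{f_d^2\,(t-\tilde t)}{1-\delta K_{dd}}\le f_d^2\,(t-\tilde t).\tag{18}$$

**Part 3.** Suppose $t^*>0$. Since $\dot\kappa(0)<0<\dot\kappa(t^*)$, there is $C_1>0$ with $\kappa(0)-\kappa(t)\ge C_1\min(t,t^*-t)$ on $[0,t^*]$. Let $C_2=\max f_d^2$. Choose a grid $\mathcal T^0\subset(0,t^*]$ that contains $t^*$ and satisfies

$$t-\tilde t\le c+(C_1/C_2)\min(t,t^*-t)\qquad\text{on }(0,t^*].$$

Gaps that grow geometrically from both ends achieve this with $O(\log(1/c))$ points. By (18), this grid has $h\le\kappa(0)+C_2c$ on $[0,t^*]$.

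Replace $\mathcal T_c\cap(0,t^*]$ by $\mathcal T^0$. This does not increase $h$ after $t^*$, so $H$ increases by at most $C_2c$. Optimality gives

$$\#(\mathcal T_c\cap(0,t^*])\le\#\mathcal T^0+C_2\Sigma(T).$$

**A local estimate.** Write $\Delta_i=t_i-t_{i-1}$ and $j_i=h(t_i)-\kappa(t_i)$. Let $\dot h$ be the derivative of $h$ between observations. Then

$$H(t)-h(t)\ge\sum_{i\ge1:\,t_i<t}\Big(j_i-\int_{t_i}^t\dot h\,dr\Big)_+.\tag{19}$$

Indeed, both sides jump by $j_i$ just after $t_i$. While positive, the left side decreases at rate $\dot h$, and the right side decreases at least as fast. Equality holds on any stretch where $H=h$ at every observation.

On a compact subinterval of $(t^*,T)$ where the gaps tend to zero, we have uniformly $\dot h=f_a^2+o(1)$ and $j_i=(f_d^2+o(1))\Delta_i$. The $d\Sigma$-integral of $h-\kappa$ over the $i$th gap, plus that of the $i$th term of (19), is therefore

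$$(1+o(1))\,\dot\Sigma\Big(\frac{f_d^2}2+\frac{f_d^4}{2f_a^2}\Big)\Delta_i^2=(1+o(1))\,\frac{\phi(t_i)\Delta_i^2}2.\tag{20}$$

**Upper bound.** Use $\mathcal T^0$ up to $t^*$. After $t^*$, choose gaps with $\int_{t_{i-1}}^{t_i}\psi\,dt=\sqrt c$, where $\psi=\sqrt{\phi/2}+\varepsilon$; the last gap may be shorter. By (18), $H-\bar\kappa=O(\sqrt c)$ everywhere, and $H-\bar\kappa=O(c)$ before $t^*$.

On compact subintervals of $(t^*,T)$, we have $h(t_{i+1})-h(t_i)=(\dot\kappa+o(1))\Delta_{i+1}>0$. Peaks at a fixed positive distance to the left are also lower, for small $c$. Hence $H=h$ at the observations there, and (19) is an equality. By (20),

$$\tilde J-\int\bar\kappa\,d\Sigma=\sqrt c\int_{t^*}^T\Big(\frac\phi{2\psi}+\psi\Big)dt+o(\sqrt c).$$

Letting $\varepsilon\downarrow0$ gives the upper bound in part 1.

**Lower bound and part 2.** The upper bound and (18) show that the largest gap of $\mathcal T_c$ within $[t^*,T]$ tends to zero, and that $N=O(c^{-1/2})$. Sum (20) over the $t_i\in[t^*+\varepsilon,T-\varepsilon]$, and let $N'$ count the other observations. Completing the square gives

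$$\tilde J(\mathcal T_c)-\int\bar\kappa\,d\Sigma\ge\sqrt{2c}\int_{t^*+\varepsilon}^{T-\varepsilon}\!\sqrt\phi\,dt+\sum_i\Big(\sqrt{\phi(t_i)/2}\,\Delta_i-\sqrt c\Big)^2+cN'-o(\sqrt c).$$

Letting $\varepsilon\downarrow0$ proves part 1.

Comparison with the upper bound also shows that the sum of squares plus $cN'$ is at most $(O(\varepsilon)+o(1))\sqrt c$. By Cauchy–Schwarz,

$$\sum_i\Big|\sqrt{\phi(t_i)/2}\,\Delta_i-\sqrt c\Big|+\sqrt c\,N'\le O(\sqrt\varepsilon)+o(1).$$

Restrict the sum to $t_i\in I$, then let $c\downarrow0$ and $\varepsilon\downarrow0$. This proves part 2. ∎

### C. Proof of Proposition 1

Under (S), $\Phi(r,t)'K_{12}(r)=K_{12}(t)$. We may take $F=K_{12}$ and $\Gamma=g\,\mathrm{Id}$, so that $F_d=f_d\,\mathrm{Id}$ and $D=\dot\kappa\,\mathrm{Id}$.

Replace each of $U,L,M$ by the multiple of the identity with the same trace. By Cauchy–Schwarz, this preserves feasibility and does not lower (4). Thus $W=nW_1$, where

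$$W_1=\max\int\Big(-\dot\kappa U+2\sigma f_dL-\frac{\sigma^2M^2}U\Big)dt$$

subject to $\dot U\ge L^2+M^2-2gM$, $U\ge0$ and $U(T)=0$, with $M=0$ and $M^2/U=0$ where $U=0$.

Since $J_0=x(0)'K(0)x(0)+n\int g^2\kappa\,dt+O(\sigma^2)$, it suffices to prove

$$W_1=\int g^2(\bar\kappa-\kappa)\,dt+2\sigma\int_{t^*}^Tg\,(f_a-\sqrt{\dot\kappa})\,dt+o(\sigma).\tag{21}$$

**Upper bound.** Let $\Lambda>0$ be Lipschitz with $\nu=\dot\kappa+\dot\Lambda\ge0$. Add the nonnegative quantity $\int\Lambda(\dot U-L^2-M^2+2gM)\,dt$ to the objective and integrate by parts. Use $\nu U+\sigma^2M^2/U\ge2\sigma\sqrt\nu\,M$, and maximize over $L$ and $M$. This gives

$$W_1\le\int\Big(g^2\Lambda-2\sigma g\sqrt\nu+\frac{\sigma^2(f_d^2+\nu)}\Lambda\Big)dt.$$

Take $\Lambda=\bar\kappa-\kappa+\sigma\psi$. Here $\psi=\varepsilon$ on $[0,t^*+\varepsilon^2]$, $\psi=f_a/g$ on $[t^*+2\varepsilon^2,T]$, and $\psi$ is linear in between. Then $\nu\ge0$ for small $\sigma$. Since $\sigma/\Lambda\le1/\psi$, dominated convergence gives

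$$\limsup_{\sigma\downarrow0}\frac{W_1-\int g^2(\bar\kappa-\kappa)\,dt}\sigma\le\varepsilon\int_0^{t^*}g^2dt+\int_{t^*}^T\Big(g^2\psi-2g\sqrt{\dot\kappa}+\frac{f_a^2}\psi\Big)dt.$$

As $\varepsilon\downarrow0$, the right side tends to the coefficient of $\sigma$ in (21).

**Lower bound.** We build a feasible triple in four pieces.

1. On $[0,t^*]$, take $U=\sigma^2+\int_t^{t^*}g^2dr$, $L=0$ and $M=g$. This contributes $\int g^2(\bar\kappa-\kappa)\,dt-O(\sigma^2\log(1/\sigma))$.

2. On $[t^*+\varepsilon,T-\varepsilon]$, take
$$M=g\Big(1-\frac{\sqrt{\dot\kappa}}{f_a}\Big),\qquad L=(1-\varepsilon)\frac{gf_d}{f_a},\qquad U=\frac{\sigma M}{\sqrt{\dot\kappa}}.$$
Here $L^2+M^2-2gM$ is negative and bounded away from zero, while $\dot U=O(\sigma)$. The constraint therefore holds for small $\sigma$. The integrand equals $2\sigma g\,(f_a-\sqrt{\dot\kappa}-\varepsilon f_d^2/f_a)$.

3. On $[t^*,t^*+\varepsilon]$, take $L=M=0$. Hold $U=\sigma^2$, and raise it linearly during the last $\sigma$ units of time to meet piece 2. This costs $O(\sigma^2)$.

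4. After $T-\varepsilon$, take $U=(\tau-t)_+^2$, $L=0$ and $M=2(\tau-t)_+/g$, where $\tau=T-\varepsilon+O(\sqrt\sigma)$ makes $U$ continuous. For small $\sigma$, we have $\tau<T$ and $M\le g$, so $M^2-2gM\le-gM=\dot U$. This costs $O(\sigma^{3/2})$.

Letting $\sigma\downarrow0$ and then $\varepsilon\downarrow0$ proves (21). The coefficient of $\sigma$ is positive because $t^*<T$ and $f_d>0$ on $[0,T)$. ∎
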